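\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title[Extremal Processes for Control Problems with Jumps]{Extremal Processes for Control Problems with Downward Jumps in Insurance and Finance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A controller chooses the drift, the volatility and the downward jumps of a real-valued process from a set $\K(x)$ when the state is $x$. Suppose that the optimal probability of reaching an upper barrier before a lower one lies strictly between $0$ and $1$ and is continuous in the starting point and the upper barrier. We prove that these optimal probabilities, for all barriers at once, are the exit probabilities of a single uncontrolled Markov process. This extremal process need not be admissible. Nevertheless it is a time change of every admissible process, with the same running maximum, as long as the time change is finite; it is always finite on paths that are unbounded above. If $\K$ does not depend on $x$, the assumption holds in all nontrivial cases and the extremal process is a L\'evy process, possibly killed. In particular, in a profitable Cram\'er--Lundberg model without interest, the minimal ruin probability under any fixed menu of dynamic reinsurance and investment is again given by the Pollaczek--Khinchine formula, with a different claim size distribution. Strategies that keep the surplus bounded forever are excluded here.
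\end{abstract}

\maketitle

{\small
\noindent\textsc{Key words.} Ruin Problem, Stochastic Control, Scale Function, Time Change, Stochastic Ordering, Pollaczek--Khinchine Formula.

\noindent\textsc{AMS subject classifications.} 93E20, 60G51, 60G40, 91G05.
}

\section{Introduction}\label{sec:intro}\noindent
An insurer who adjusts reinsurance and investment over time controls a process $(X_t)_{t\ge0}$ whose jumps are all downward. In state $x$ a drift, a volatility and a jump measure are selected from a set $\K(x)$, and the selection may depend on the whole past. The basic quantity is the largest possible probability $h_a(x,b)$ of reaching $b$ before falling to or below $a$. Without jumps, Pestien and Sudderth \cite{PS} showed that one should maximize $\mu/\sigma^2$. B\"auerle and Bayraktar \cite{BB} explained this by a comparison theorem: after time changes, the maximizing diffusion is stochastically larger than every admissible one. A single \emph{extremal process} thus gives the optimal values for all barriers. If $\K$ does not depend on $x$, they show that it gives the optimal drawdown probabilities too.

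With jumps this argument breaks down. A time change does not make two jump measures equal, and the optimal action usually depends on the distance to the ruin level. Such problems have therefore been studied through nonlinear Hamilton--Jacobi--Bellman equations, see \cite{HP,Sch02} and the books \cite{Sch08,AM}. Features of the uncontrolled ruin probability were then recovered in particular models, for example Lundberg bounds in \cite{GGS} and the Cram\'er--Lundberg limit in \cite{HS}.

We show that an extremal process still exists, once it is no longer required to be admissible. We assume only that $0<h_a(x,b)<1$ for $a<x<b$ and that $h_a$ is continuous. Theorem \ref{thm:exist} then provides one strong Markov process $X^*$ whose exit probabilities are \emph{equal} to $h_a(x,b)$ for all $a<x<b$. Theorem \ref{thm:embed} shows that $X^*$ is obtained from any admissible process by deleting pieces of its path, in a way that preserves the running maximum. If the admissible path is bounded above, only an initial part of $X^*$ may be obtained.

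The result is sharpest when $\K$ does not depend on $x$. Apart from the trivial cases in which upward movement is impossible or free of risk, no assumption is then needed, and $X^*$ is a possibly killed L\'evy process (Theorem \ref{thm:levy}). Hence \emph{the value function of the control problem is a scale function of a spectrally negative L\'evy process}. Although it comes from a nonlinear problem, it solves a linear equation with constant coefficients, and the theory of uncontrolled L\'evy risk processes applies to it. The process $X^*$ can look quite different from the admissible ones. For a discounted goal problem in the Black--Scholes market it is a stable process. The rule ``maximize $\mu/\sigma^2$'' turns into a necessary and sufficient condition on quotients of Laplace exponents (Theorem \ref{thm:bern}).

To our knowledge these results are new, and \cite{BB} is the closest earlier work. Several of our tools are classical. Recognizing a kernel as the potential of a Markov chain from the signs of its inverse goes back to Choquet and Deny \cite{CD}, see also \cite{DMS}. The new step is Lemma \ref{lem:key}, where the signs are forced by optimality. Scale functions of a given Markov process without upward jumps are studied in \cite{Noba}, and lattice approximations of scale functions in \cite{MVJ}. We go in the opposite direction, from the function to the process. Our time change is built from the filling scheme (see Rost \cite{Rost}) and the compactness of randomized stopping times \cite{BC}. For embeddings of a whole process into one given process see \cite{Monroe,Simon}.

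Section \ref{sec:model} contains the model and the three main theorems. Section \ref{sec:special} gives the criterion just mentioned and identifies $X^*$ in examples. Section \ref{sec:ruin} treats ruin and drawdown.

\section{The Model and its Extremal Process}\label{sec:model}\noindent
An action is a triplet $(\mu,\sigma,\Pi)$, where $\mu\in\R$, $\sigma\ge0$ and $\Pi$ is a measure on $(0,\infty]$ with $\int(1\wedge y^2)\Pi(dy)<\infty$. We identify it with its Laplace exponent $\psi$ and write $L^\psi$ for its generator:
\begin{align*}
\psi(\theta)&=\mu\theta+\tfrac12\sigma^2\theta^2+\int\big(e^{-\theta y}-1+\theta y1_{\{y\le1\}}\big)\Pi(dy),\qquad\theta>0,\\
L^\psi f(x)&=\mu f'(x)+\tfrac12\sigma^2f''(x)+\int\big(f(x-y)-f(x)+yf'(x)1_{\{y\le1\}}\big)\Pi(dy).
\end{align*}
An atom of $\Pi$ at $\infty$ kills the process by sending it to $-\infty$. This includes discounting in the model. Test functions and their images under $L^\psi$ are set to $0$ at $-\infty$.

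All paths are c\`adl\`ag in $[-\infty,\infty)$ and are absorbed at $-\infty$. Convergence of paths means convergence of their exponentials in the Skorokhod space. Except for the lattice chains below, paths have no upward jumps. Such a path visits every level that it crosses upward, and it attains its infimum on compact time intervals.

For $x\in\R$ let $\K(x)$ be a set of actions. Let $\A(x)$ be the class of adapted processes $X$ with $X_0=x$, on arbitrary filtered spaces satisfying the usual conditions, for which there is a progressively measurable control $\psi_t\in\K(X_t)$ (up to absorption) such that
\[
f(X_t)-\int_0^tL^{\psi_s}f(X_s)\,ds
\]
is a local martingale for every $f\in C_c^\infty(\R)$. We use three standard properties of this class.
\begin{itemize}
\item \emph{Conditioning.} If $\tau$ is a stopping time and $B\subset\{\tau<\infty,X_\tau=y\}$ is an event in $\F_\tau$ of positive probability, then $(X_{\tau+t})\in\A(y)$ under $\PP(\cdot\mid B)$.
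\item \emph{Pasting.} On each of countably many disjoint events of this kind, $X$ may be continued after $\tau$ by an independent member of $\A(y)$.
\item \emph{Enlargement.} $X$ stays admissible in any larger filtration that preserves martingales. In particular independent random variables may be added to $\F_0$.
\end{itemize}

Put $\tau_b=\inf\{t:X_t\ge b\}$, $\rho_a=\inf\{t:X_t\le a\}$ and
\[
h_a(x,b)=\sup_{X\in\A(x)}\PP(\tau_b<\rho_a),\qquad a<x\le b.
\]
Our assumption is the following.
\begin{itemize}
\item[\textbf{(A)}] For each $a$ the function $h_a$ is continuous on $\{(x,b):a<x\le b\}$, and $0<h_a(x,b)<1$ when $a<x<b$.
\end{itemize}

Let $X\in\A(x)$ and let $\tau\le\tau_b$ be a stopping time such that $X_\tau$ takes countably many values on $\{\tau<\rho_a\}$. Conditioning and pasting give, respectively, the two inequalities
\begin{equation}\label{eq:dpp}
\PP(\tau_b<\rho_a)\le\E\big[h_a(X_\tau,b);\,\tau<\rho_a\big]\le h_a(x,b).
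\end{equation}
With $\tau=\tau_y$ we get $h_a(x,b)=h_a(x,y)h_a(y,b)$ for $x\le y\le b$. It follows that $h_a$ is positive and continuous as soon as the exit probabilities of one admissible Markov control are. The condition $h<1$ says that no gain is free of risk.

Whenever $h>0$, multiplicativity yields a unique function $W$ with
\begin{equation}\label{eq:W}
h_a(x,b)=\frac{W(x,a)}{W(b,a)},\qquad W(a+1,a)=1,\qquad W(x,a)=0\ \text{ for }x\le a.
\end{equation}
Under (A), $W(\cdot,a)$ is continuous and strictly increasing on $(a,\infty)$. Since $h$ is monotone in each of its three variables, we also have:
\begin{itemize}
\item[(W1)] $W$ is locally bounded on $\R^2$ and is bounded away from $0$ on compact subsets of $\{x>a\}$.
\item[(W2)] $h_a(x,x+\eta)\to1$ as $\eta\downarrow0$, uniformly on compact subsets of $\{x>a\}$.
\item[(W3)] There is a countable set $N$ such that $W(x,\cdot)$ is continuous at each $a\notin N\cup\{x\}$.
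\end{itemize}
Indeed, (W1) and (W2) follow by a finite covering. For (W3), let $N$ consist of the discontinuities of the monotone functions $a\mapsto h_a(x,b)$ with $x,b$ rational. Write $W(x,a)=h_a(x,b)/h_a(a+1,b)$ with a large rational $b$, and enclose $x$ and $a+1$ between rationals.

For a bounded Borel function $f$ with compact support we define
\[
Vf(y)=\int W(y,a)f(a)\,da .
\]
This function is continuous and vanishes near $-\infty$. The generator of the extremal process will be the inverse of $V$.

We first carry out the inversion on a grid $G=x+\delta\Z$ with $0<\delta\le1$. Write $m^+=m+\delta$. For $m\in G$ and $X\in\A(m)$, let $S$ be the first hitting time of $G\setminus\{m\}$ and put $q(j)=\PP(S<\infty,X_S=j)$. Then $q$ is carried by $\{m^+\}\cup\{j<m\}$. If $a\in G$, $a<m$ and $X_S>a$, then $S<\rho_a$, because $X$ cannot cross $a$ upward without visiting it. So \eqref{eq:dpp} becomes
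\begin{equation}\label{eq:q}
W(m^+,a)\,\PP(\tau_{m^+}<\rho_a)\le\sum_jq(j)W(j,a)\le W(m,a),\qquad a\in G,\ a<m.
\end{equation}
For each $a$ some control nearly gives equality, but this control depends on $a$. The following lemma says that one transition law gives equality for all $a$.

\begin{lemma}\label{lem:key}
Assume (A). There is a substochastic matrix $p$ on $G$, with $p(m,m^+)>0$ and with $p(m,j)=0$ unless $j=m^+$ or $j<m$, such that
\begin{equation}\label{eq:p}
\sum_jp(m,j)W(j,a)=W(m,a)\qquad\text{for all }a<m\text{ in }G.
\end{equation}
\end{lemma}

\begin{proof}
The system \eqref{eq:p} is triangular. The equation for $a=m-\delta$ determines $p(m,m^+)>0$, and for $j<m$ the equation for $a=j-\delta$ determines a real number $p(m,j)$. We have to show that
\[
p(m,k)\ge0\quad\text{and}\quad\bar p(m,k):=1-\sum_{j>k}p(m,j)\ge0\qquad\text{for all }k<m.
\]
For functions $\varphi$ on $G$ that vanish near $-\infty$ put
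\begin{equation}\label{eq:Ld}
L_\delta\varphi(m)=\frac{\sum_jp(m,j)\varphi(j)-\varphi(m)}{d(m)},\qquad d(m)=\delta\,p(m,m^+)W(m^+,m)>0 .
\end{equation}
Then $L_\delta W(\cdot,a)=\delta^{-1}1_{\{a\}}$. By triangularity each such $\varphi$ is a locally finite linear combination of the functions $W(\cdot,a)$. Applying $L_\delta$ identifies the coefficients:
\begin{equation}\label{eq:expand}
\varphi=\delta\sum_{a\in G}L_\delta\varphi(a)\,W(\cdot,a).
\end{equation}

Fix $k<m$. Take a sequence in $\A(m)$ along which $\PP(\tau_{m^+}<\rho_k)\to h_k(m,m^+)$, and let $q$ be a pointwise subsequential limit of the corresponding laws in \eqref{eq:q}. Put
\[
g(a)=W(m,a)-\sum_jq(j)W(j,a).
\]
All these sums are finite. Hence $g(a)\ge0$ for $a<m$, and $g(k)=0$. Since $W(\cdot,k)$ is strictly increasing above $k$, the equality $g(k)=0$ forces $q(m^+)>0$. Therefore $g(m)=-q(m^+)W(m^+,m)<0$. Also $g(a)=0$ for $a>m$. From \eqref{eq:expand},
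\[
\varphi(m)-\sum_jq(j)\varphi(j)=\delta\sum_{a\le m}g(a)L_\delta\varphi(a),
\]
and the term $a=k$ is absent. Write $w(a)=\delta|g(a)|/d(a)$ and insert $\varphi=1_{\{k\}}$ and $\varphi=1_{(k,\infty)}$. This gives
\begin{align*}
w(m)\,p(m,k)&=q(k)+w(k-\delta)\,p(k-\delta,k)+\sum_{k<a<m}w(a)\,p(a,k),\\
w(m)\,\bar p(m,k)&=1-\sum_{j>k}q(j)+\sum_{k<a<m}w(a)\,\bar p(a,k).
\end{align*}
Here $w(m)>0$ and $p(k-\delta,k)>0$. Both claims now follow by induction on $m$, for fixed $k$.
\end{proof}

Letting $\delta\to0$ leads to our first main result.

\begin{theorem}\label{thm:exist}
Assume (A). There is a strong Markov process $X^*$ without upward jumps whose laws $\PP^*_x$ satisfy
\begin{equation}\label{eq:main}
\PP^*_x(\tau_b<\rho_a)=\sup_{X\in\A(x)}\PP(\tau_b<\rho_a)\qquad\text{for all }a<x\le b .
\end{equation}
The law $\PP^*_x$ is the only law of a process $Y$ without upward jumps, started at $x$, for which
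\begin{equation}\label{eq:mp}
Vf(Y_{t\wedge\tau_b})-\int_0^{t\wedge\tau_b}f(Y_s)\,ds\quad\text{is a martingale}
\end{equation}
for all $b$ and all bounded Borel $f$ with compact support. Before absorption, $X^*$ has no interval of constancy.
\end{theorem}

\begin{proof}
\emph{Step 1: tightness.} Let $Z^\delta$ be the Markov chain on $G$ with jump probabilities $p$ and mean holding times $d$. The missing mass of $p$ is sent to $-\infty$. Before an explosion each site is visited finitely often, and the chain moves up one site at a time. So at an explosion it tends to $+\infty$ or to $-\infty$. In the second case we absorb it at $-\infty$, and the first case will be ruled out shortly. Put $V_\delta f=\delta\sum_{a\in G}W(\cdot,a)f(a)$. Since $L_\delta V_\delta f=f$ on $G$, the chain satisfies \eqref{eq:mp} with $V_\delta$ in place of $V$.

Start the chain at $y\in G$ and take $f=1_{[y,y+\varepsilon]}$. Then $V_\delta f$ is nonnegative, nondecreasing and zero at $y$, so
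\begin{equation}\label{eq:up}
\PP_y(\tau_{y+\varepsilon}\le t)\le t\,\Big(\delta\sum_{a\in G\cap[y,y+\varepsilon]}W(y+\varepsilon,a)\Big)^{-1}.
\end{equation}
For $\varepsilon=2$ the bracket is at least $1$, by the normalization in \eqref{eq:W}. Thus, from any site, a climb of two units takes more than time $1/2$ with probability at least $1/2$. By the strong Markov property,
\begin{equation}\label{eq:climb}
\lim_{n\to\infty}\ \sup_{\delta\le1}\ \sup_{y\in G}\ \PP_y(\tau_{y+n}\le t)=0\qquad\text{for every }t.
\end{equation}
In particular there is no explosion to $+\infty$.

For $a<y<b$ in $G$ the chain leaves $(a,b)$ almost surely, and $W(Z^\delta,a)$ is a martingale until then. Hence $\PP_y(\tau_b<\rho_a)=h_a(y,b)$ and
\[
\PP_y(\rho_a\le t)\le\PP_y(\tau_b\le t)+1-h_a(y,b).
\]
Choose first $b-y$ small, by (W2), and then $t$ small, by \eqref{eq:up} and (W1). For every $\varepsilon>0$ and every compact $C\subset\R$ we obtain
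\[
\lim_{t\to0}\ \limsup_{\delta\to0}\ \sup_{y\in C\cap G}\PP_y\Big(\sup_{s\le t}|Z^\delta_s-y|>\varepsilon\Big)=0 .
\]
Now start the chains at $x$. By \eqref{eq:climb}, $\sup_{s\le t}e^{Z^\delta_s}$ is tight, and once $e^{Z^\delta}$ is very small it stays small for a unit of time with high probability. Together with the last display this verifies Aldous' criterion \cite[Theorem VI.4.5]{JS}. So the chains are tight along any sequence $\delta\to0$.

\emph{Step 2: the limit.} Let $Y$ be a limit point. It has no upward jumps, because those of $Z^\delta$ have size $\delta$. By \eqref{eq:climb} it does not return from $-\infty$. Let $f\ge0$ be continuous with compact support. By (W1) and (W3), the Riemann sums $V_\delta f(y)$ converge to $Vf(y)$. The convergence is uniform on each $[-\infty,b]$, since the functions are monotone and the limit is continuous. The stopped martingales are uniformly bounded on bounded time intervals. For all but countably many $b$, stopping at $\tau_b$ is almost surely continuous under the limit law \cite[Section VI.2]{JS}. So $Y$ satisfies \eqref{eq:mp} for these $f$ and $b$. Optional stopping and a monotone class argument extend this to all $b$ and $f$.

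\emph{Step 3: exit probabilities.} Let $Y$ be any solution of \eqref{eq:mp} with $Y_0=y\in(a,b)$, and put $\kappa=\tau_b\wedge\rho_a$. The choice $f=1_{[a,b]}$ shows that $\E\kappa<\infty$. Suppose that $a\notin N$. For $f=\eta^{-1}1_{(a-\eta,a)}$ we get $Vf(y)=\E\, Vf(Y_\kappa)\ge Vf(b)\PP(\tau_b<\rho_a)$. As $\eta\downarrow0$ this gives
\[
W(y,a)\ge W(b,a)\PP(\tau_b<\rho_a)=\E\, W(Y_\kappa,a).
\]
For $f=\eta^{-1}1_{(a,a+\eta)}$ the process $Vf(Y_{t\wedge\kappa})$ is a submartingale, and $Vf\to W(\cdot,a)$ pointwise and boundedly on $[-\infty,b]$. So $W(Y_{t\wedge\kappa},a)$ is a bounded submartingale. By the last display it is a martingale, and $\PP(\tau_b<\rho_a)=h_a(y,b)$.

Paths attain their infimum on $[0,\tau_b]$ when $\tau_b<\infty$, so $\{\tau_b<\rho_a\}=\bigcup_{a'>a}\{\tau_b<\rho_{a'}\}$. Both sides of the identity are therefore right-continuous in $a$, and it holds for $a\in N$ as well.

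\emph{Step 4: uniqueness and the Markov property.} Let $a\notin N$, $r>0$ and $u\in C_c(\R)$. For each $\beta\in\R$ the Volterra equation
\[
U(z)=\beta W(z,a)+\int_a^zW(z,v)\big(rU(v)-u(v)\big)\,dv,\qquad a<z\le b,
\]
has a unique bounded solution, because its kernel is bounded. The value $U(b)$ is affine in $\beta$ with slope at least $W(b,a)>0$. Choose $\beta$ so that $U(b)=0$, and put $U=0$ on $[-\infty,a]$. By \eqref{eq:mp} and Step 3, $U(Y_{t\wedge\kappa})-\int_0^{t\wedge\kappa}(rU-u)(Y_s)\,ds$ is a martingale. Since $U(Y_\kappa)=0$, integration by parts gives
\[
\E\int_0^\kappa e^{-rt}u(Y_t)\,dt=U(y).
\]
As $a\to-\infty$ and $b\to\infty$, $\kappa$ increases to the absorption time. Hence $\E\int_0^\infty e^{-rt}u(Y_t)\,dt$ equals a Borel function $R_ru(y)$ which is determined by $W$ alone. By optional sampling, the same computation after a finite stopping time $\tau$ gives
\[
\E\Big[\int_0^\infty e^{-rt}u(Y_{\tau+t})\,dt\,\Big|\,\F_\tau\Big]=R_ru(Y_\tau).
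\]
By Step 2 a solution exists for every starting point. Inverting the Laplace transform shows that it is unique in law and strong Markov. We call it $X^*$. In particular $Z^\delta\to X^*$ in law.

Finally take $f=1_{\{y\}}$ in \eqref{eq:mp}. Then $Vf=0$, so the process started at $y$ spends no time at $y$. The Markov property at rational times now excludes intervals of constancy before absorption.
\end{proof}

Next we consider control sets that do not depend on the state. Call an exponent $\psi$ \emph{proper} if its L\'evy process is not nonincreasing. A proper exponent has a \emph{scale function} $W_\psi$. It is positive, continuous and nondecreasing on $(0,\infty)$, and
\begin{equation}\label{eq:scale}
\int_0^\infty e^{-\theta x}W_\psi(x)\,dx=\frac1{\psi(\theta)}\ \text{ for large }\theta,\qquad
\PP_x(\tau_b<\rho_0)=\frac{W_\psi(x)}{W_\psi(b)},
\end{equation}
see \cite{KKR}. We put $W_\psi=0$ on $[-\infty,0]$. The next condition only removes the two trivial cases.
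\begin{itemize}
\item[\textbf{(L)}] $\K(x)\equiv\K$, the set $\K$ contains a proper exponent, and $h$ is not identically $1$.
\end{itemize}
No compactness, convexity, moment or smoothness condition is imposed on $\K$.

\begin{theorem}\label{thm:levy}
Condition (L) implies (A). Under (L) the process $X^*$ is a possibly killed spectrally negative L\'evy process, and its exponent $\psi^*$ satisfies
\begin{equation}\label{eq:levy}
\sup_{X\in\A(x)}\PP(\tau_b<\rho_a)=\frac{W_{\psi^*}(x-a)}{W_{\psi^*}(b-a)},\qquad a<x\le b.
\end{equation}
This identity determines $\psi^*$ up to a positive factor.
\end{theorem}

\begin{proof}
By \eqref{eq:scale} we have $h>0$. By translation invariance $W(x,a)=W(x-a)$ for a nondecreasing function $W$ of one variable. For $x,\delta>0$,
\[
\frac{W(x)}{W(x+\delta)}=h_\delta(x+\delta,x+2\delta)\le h_0(x+\delta,x+2\delta)=\frac{W(x+\delta)}{W(x+2\delta)} .
\]
So $\log W$ is monotone and midpoint concave. It is therefore concave and continuous on $(0,\infty)$.

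Suppose that $W$ is not strictly increasing. By concavity it is constant on $[x_0,\infty)$ for a smallest $x_0$, and $x_0>0$ because $h\not\equiv1$. Put $y=x_0/2$, $b=2x_0$ and $\gamma=W(y)/W(x_0)<1$. Then $h_y(x_0,b)=h_0(y,b)=\gamma$. For $X\in\A(x_0)$ let $\tau$ be the hitting time of $\{y,b\}$. The probability that $b$ is hit first is at most $\gamma$, so \eqref{eq:dpp} gives $\PP(\tau_b<\rho_0)\le\gamma+(1-\gamma)\gamma<1$. This contradicts $h_0(x_0,b)=1$. Thus (A) holds.

The operator $V$ commutes with translations. By the uniqueness in Theorem \ref{thm:exist}, $\PP^*_x$ is the translate of $\PP^*_0$. So the transition function of $X^*$ on $\R$ is a convolution semigroup of subprobability measures, and $X^*$ is a possibly killed L\'evy process. Its exponent is proper because $h>0$. The remaining statements follow from \eqref{eq:main} and \eqref{eq:scale}.
\end{proof}

We return to the general model and compare paths. The next lemma embeds one step of the chain.

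\begin{lemma}\label{lem:fill}
Assume (A), and let $m\in G$ and $X\in\A(m)$. There is a randomized stopping time $\tau\le\tau_{m^+}$ such that $X_\tau\in G$ on $\{\tau<\infty\}$ and
\[
\nu(j):=\PP(\tau<\infty,X_\tau=j)\le p(m,j)\qquad\text{for all }j\in G .
\]
\end{lemma}

\begin{proof}
We use the filling scheme. Let $S_0=0$ and let $S_{n+1}$ be the first time after $S_n$ at which $X\in G\setminus\{X_{S_n}\}$. Suppose that we have not stopped before $S_n<\infty$. We stop if $X_{S_n}=m^+$ and continue if $X_{S_n}=m$. If $X_{S_n}=j<m$, we toss an independent coin and stop with probability $\alpha_n(j)$. Here $\alpha_n(j)$ is the largest number in $[0,1]$ for which the probability of stopping at $j$ within the first $n$ steps is at most $p(m,j)$. Then $\tau\le\tau_{m^+}$ and $\nu(j)\le p(m,j)$ for $j\ne m^+$.

For $a<m$ in $G$ put $\varepsilon_a=\PP(\rho_a\le\tau<\infty,\ X_\tau>a)$. By \eqref{eq:dpp} and \eqref{eq:p},
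\[
\sum_j\nu(j)W(j,a)\le W(m,a)+\varepsilon_aW(m^+,a)=\sum_jp(m,j)W(j,a)+\varepsilon_aW(m^+,a).
\]
If $\nu(j)=p(m,j)$ for all $a<j<m$, this reduces to
\begin{equation}\label{eq:eps}
\nu(m^+)\le p(m,m^+)+\varepsilon_a .
\end{equation}
Suppose that $\nu(a)<p(m,a)$ for some $a<m$, and take the largest such $a$. Then $\alpha_n(a)=1$ for all $n$, so the process cannot cross $a$ upward without being stopped. Hence \eqref{eq:eps} holds with $\varepsilon_a=0$. If there is no such $a$, then \eqref{eq:eps} holds for every $a$. Moreover $\varepsilon_a\to0$ as $a\to-\infty$, because the path is bounded below on $[0,\tau]$ when $\tau<\infty$. In both cases $\nu(m^+)\le p(m,m^+)$.
\end{proof}

Write $M_t=\sup_{s\le t}X_s$ and $M^*_t=\sup_{s\le t}X^*_s$. We use the conventions $T(0-)=0$ and $X^*_{0-}=x$.

\begin{theorem}\label{thm:embed}
Assume (A) and let $X\in\A(x)$ be arbitrary. The filtered space can be extended, keeping $X$ admissible, so that it carries a process $X^*$ with law $\PP_x^*$ and stopping times $T(t)\in[0,\infty]$, nondecreasing and right-continuous in $t$, with the following properties. Almost surely, for all $t\ge0$,
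\begin{itemize}
\item[(a)] $X_{T(t)}=X^*_t$ and $M_{T(t)}=M^*_t$ if $T(t)<\infty$;
\item[(b)] $X_s\le X^*_{t-}$ whenever $T(t-)\le s<T(t)$;
\item[(c)] $T(t)<\infty$ on the event $\{\sup_sX_s=\infty\}$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: embedding the chain.} All auxiliary random variables are taken independent of the original space and are added to $\F_0$. We construct stopping times $0=T_0\le T_1\le\dots$ and a Markov chain $(Z_k)$ with $Z_0=x$ and transition matrix $p$, such that $Z_k=X_{T_k}$ on $\{T_k<\infty\}$.

Suppose that this has been done up to $k$, and let $B$ be one of the countably many events $\{Z_0=z_0,\dots,Z_k=z_k\}$. The event $B'=B\cap\{T_k<\infty\}$ belongs to $\F_{T_k}$. If $\PP(B')>0$, apply Lemma \ref{lem:fill} to $(X_{T_k+t})$ under $\PP(\cdot\mid B')$ and put $T_{k+1}=T_k+\tau$ on $B'$. On the rest of $B$ put $T_{k+1}=\infty$. Then
\[
\PP(T_{k+1}<\infty,\ X_{T_{k+1}}=j\mid B)\le p(z_k,j),\qquad j\in G.
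\]
On $B\cap\{T_{k+1}=\infty\}$ we draw $Z_{k+1}\in G\cup\{-\infty\}$ at random so as to make up the deficits.

Adding exponential holding times with means $d(Z_k)$ produces a copy of $Z^\delta$. Let $T^\delta(t)=T_k$ during the holding interval of $Z_k$, and $T^\delta(t)=\infty$ from an explosion on. Each $T^\delta(t)$ is a stopping time, since on $\{T_k<\infty\}$ the first $k+1$ holding times are known at time $T_k$. By construction,
\begin{equation}\label{eq:approx}
\begin{aligned}
X_{T^\delta(t)}&=Z^\delta_t&&\text{if }T^\delta(t)<\infty,\\
X_s&\le Z^\delta_{t-}+\delta&&\text{if }T^\delta(t-)\le s<T^\delta(t).
\end{aligned}
\end{equation}
The second line also holds at an explosion time: if $\lim_kT_k$ is then finite, $X$ is absorbed at that time.

\emph{Step 2: passing to the limit.} The nondecreasing right-continuous maps from $[0,\infty)$ to $[0,\infty]$ form a compact metrizable space under convergence at continuity points $t>0$. So the pairs $(Z^\delta,T^\delta)$ are tight. A tight sequence of random elements of a Polish space has a stably convergent subsequence \cite[Chapter 3]{HL}. Hence there is a pair $(X^*,T)$ on an extension of the original space such that, along a subsequence,
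\[
\E\big[\xi\,\Phi(Z^\delta,T^\delta)\big]\to\E\big[\xi\,\Phi(X^*,T)\big]
\]
for all bounded continuous $\Phi$ and all bounded random variables $\xi$ on the original space. The process $X^*$ has law $\PP^*_x$, and $(X,Z^\delta,T^\delta)\to(X,X^*,T)$ in law.

Let $(\F_s)$ now denote the original filtration. As the $T^\delta(t)$ are randomized stopping times,
\[
\E\big[\xi\,\Phi(T^\delta\wedge s)\big]=\E\big[\E(\xi\mid\F_s)\,\Phi(T^\delta\wedge s)\big]
\]
for bounded continuous $\Phi$. This identity passes to $T$. It shows that $(\F_s)$-martingales remain martingales in the filtration $\F_s\vee\sigma(T\wedge s)$, and hence in its usual augmentation. There $X$ is admissible and each $T(t)$ is a stopping time.

\emph{Step 3: the path properties.} These depend only on the joint law. By Skorokhod's representation we may assume that $(X^n,Z^n,T^n)\to(X,X^*,T)$ almost surely, where the $n$th triple satisfies \eqref{eq:approx} with $\delta_n\to0$.

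Let $I=\{t:T(t)<\infty\}$ and let $\zeta$ be the absorption time of $X^*$. If $t\in I\setminus\{0\}$ is a continuity point of both $T$ and $X^*$, then \eqref{eq:approx} gives
\begin{equation}\label{eq:two}
X^*_t\in\{X_{T(t)-},X_{T(t)}\}.
\end{equation}
If $T$ were constant on a subinterval of $I\cap[0,\zeta)$, then $X^*$ would take at most two values in its interior. Being right-continuous, it would have an interval of constancy, which Theorem \ref{thm:exist} excludes. So $T$ is strictly increasing on $I\cap[0,\zeta)$, and $T(t)$ is a jump time of $X$ for only countably many $t$ in this set. For $t\ge\zeta$, \eqref{eq:two} implies $X_{T(t)}=-\infty$, because $X$ has no upward jumps. Thus $X^*_t=X_{T(t)}$ for all but countably many $t\in I$. By right-continuity this holds on all of $I$.

Next let $T(t-)<s<T(t)$, where $X$ is continuous at $s$. Put $u_n=\inf\{u:T^n(u)>s\}$. Then $u_n\to t$ and $T^n(u_n-)\le s<T^n(u_n)$, so
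\[
X_s=\lim_nX^n_s\le\limsup_nZ^n_{u_n-}\le\max\{X^*_{t-},X^*_t\}=X^*_{t-}.
\]
Right-continuity of $X$ gives (b).

Finally, each finite $s\le T(t)$ lies in $[T(u-),T(u)]$ for some $u\le t$. Therefore $X_s\le X^*_{u-}\le M^*_t$. If $T(t)=\infty$, this shows that $X$ is bounded above, which proves (c). If $T(t)<\infty$, it gives $M_{T(t)}\le M^*_t$. The reverse inequality follows from $X^*_u=X_{T(u)}$.
\end{proof}

We call $X$ \emph{active} if it almost surely leaves every bounded interval. This excludes, for instance, closing the business.

\begin{corollary}\label{cor:order}
Assume (A) and let $X\in\A(x)$ be active. In the coupling of Theorem \ref{thm:embed}, almost surely,
\[
\inf_{s\ge0}\,(X_s-\alpha M_s)\le\inf_{t\ge0}\,(X^*_t-\alpha M^*_t)\qquad\text{simultaneously for all }\alpha\in[0,1].
\]
Moreover, on $\{\sup_sX_s=\infty\}$ the process $X$ has at least as many downcrossings of every interval as $X^*$.
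\end{corollary}

\begin{proof}
On $\{\sup_sX_s=\infty\}$ the pair $(X^*,M^*)$ is the pair $(X,M)$ observed along a nondecreasing family of finite times. This gives both claims. On the complement $\inf_sX_s=-\infty$, and the left-hand side is $-\infty$.
\end{proof}

\section{Some Special Control Sets}\label{sec:special}

\subsection{Optimal Constant Controls}
Assume (L). For a proper exponent $\chi$ consider the condition
\begin{equation}\label{eq:B}
\text{for each }\psi\in\K,\quad(\psi/\chi)'\text{ is completely monotone on some half-line }(\theta_0,\infty).
\end{equation}
Up to a shift of the argument and an additive constant, it says that $\psi/\chi$ is a Bernstein function, see \cite{SSV}.

\begin{theorem}\label{thm:bern}
Assume (L).
\begin{itemize}
\item[(a)] If a proper exponent $\chi$ satisfies \eqref{eq:B}, then $h_0(x,b)\le W_\chi(x)/W_\chi(b)$ for all $0<x\le b$.
\item[(b)] The exponent $\chi=\psi^*$ satisfies \eqref{eq:B}.
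\end{itemize}
Consequently a proper $\chi\in\K$, used as a constant control, is optimal for all barriers and starting points if and only if it satisfies \eqref{eq:B}.
\end{theorem}

\begin{proof}
(a) The distribution $L^\psi W_\chi$ is supported in $[0,\infty)$ and has Laplace transform $\psi/\chi$. So $-xL^\psi W_\chi$ has transform $(\psi/\chi)'$, and by Bernstein's theorem it is a nonnegative measure. Thus $L^\psi W_\chi\le0$ on $(0,\infty)$. Let $\eta$ be a smooth probability density supported in $(0,\varepsilon)$ and put $f(x)=\int W_\chi(x+v)\eta(v)\,dv$. Then $f$ is smooth and nonnegative, it vanishes below $-\varepsilon$, and $L^\psi f\le0$ on $(0,\infty)$ for all $\psi\in\K$. Cutting $f$ off above $b+1$ does not change $L^\psi f$ on $(0,b]$. Hence $f(X_{t\wedge\tau_b\wedge\rho_0})$ is a bounded supermartingale for every $X\in\A(x)$, and $f(b)\PP(\tau_b<\rho_0)\le f(x)$. Let $\varepsilon\to0$.

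(b) Write $W^*=W_{\psi^*}$ and let $\psi\in\K$. If $\psi$ is not proper, then $-\psi$ is a Bernstein function. So $-\psi(\theta)/\theta$ is completely monotone. On a half-line the same is true of $\theta/\psi^*(\theta)=\int_{[0,\infty)}e^{-\theta x}\,dW^*(x)$. Hence the product $-\psi/\psi^*$ is completely monotone, and so is $(\psi/\psi^*)'$.

Now let $\psi$ be proper. Let $q$ be the law in \eqref{eq:q} for its L\'evy process started at $0$, with $G=\delta\Z$. For $U\in\{W^*,W_\psi\}$ put
\[
g_U(m)=U(m)-\sum_jq(j)U(m+j),\qquad m\in G.
\]
Then $g_U(m)=0$ for $m<0$ and $g_U(0)=-q(\delta)U(\delta)<0$. For $m>0$, \eqref{eq:q} gives $g_{W^*}(m)\ge0$. Applied to the control set $\{\psi\}$, for which both inequalities are equalities, it gives $g_{W_\psi}(m)=0$. The generating function of $g_U$ is that of $U$ multiplied by $1-\sum_jq(j)e^{\theta j}$. Therefore, on a half-line that does not depend on $\delta$,
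\[
\frac{\sum_me^{-\theta m}W^*(m)}{\sum_me^{-\theta m}W_\psi(m)}
=\frac{|g_{W^*}(0)|-\sum_{m>0}g_{W^*}(m)e^{-\theta m}}{|g_{W_\psi}(0)|}.
\]
This function is positive and has a completely monotone derivative. As $\delta\to0$ the left-hand side tends to $\psi/\psi^*$, by \eqref{eq:scale}. Pointwise limits of Bernstein functions are Bernstein functions \cite[Chapter 3]{SSV}, which proves (b).

If $\chi\in\K$ satisfies \eqref{eq:B}, it is optimal by (a). If it is optimal for all barriers, it is a multiple of $\psi^*$ by Theorem \ref{thm:levy}, and (b) applies.
\end{proof}

\subsection{Controlled Brownian Motions}
For $\psi(\theta)=\mu\theta+\sigma^2\theta^2/2$ and $\chi(\theta)=m\theta+s^2\theta^2/2$ with $\sigma,s>0$ we have
\[
\Big(\frac\psi\chi\Big)'(\theta)=\frac{2\sigma^2}{s^2}\Big(\frac m{s^2}-\frac\mu{\sigma^2}\Big)\Big(\theta+\frac{2m}{s^2}\Big)^{-2}.
\]
So \eqref{eq:B} reduces to $\mu/\sigma^2\le m/s^2$, the rule of \cite{PS}. If the largest ratio is attained, $X^*$ is the extremal process of \cite{BB} up to a linear change of time.

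\subsection{Reaching a Goal with Discounting}
An investor holds the amount $u\in\R$ in a Black--Scholes asset with drift $\mu>0$ and volatility $\sigma>0$, and maximizes $\E[e^{-r\tau_b};\tau_b<\rho_0]$ with $r>0$. This corresponds to
\[
\K=\big\{\psi_u(\theta)=\tfrac12\sigma^2u^2\theta^2+\mu u\theta-r\ :\ u\in\R\big\}.
\]
Put $\gamma=2\sigma^2r/(2\sigma^2r+\mu^2)\in(0,1)$ and $\chi(\theta)=\theta^{1+\gamma}$, so that $W_\chi(x)$ is a multiple of $x^\gamma$. A direct computation gives
\[
\Big(\frac{\psi_u}\chi\Big)'(\theta)=\frac r{\Gamma(1+\gamma)}\int_0^\infty e^{-\theta y}\,y^{\gamma-1}\Big(y-\frac{\gamma\mu u}{2r}\Big)^2dy .
\]
By Theorem \ref{thm:bern}(a), $h_0(x,b)\le(x/b)^\gamma$; the proof of that part does not use $h\not\equiv1$. The feedback $u=2rX/(\gamma\mu)$ yields a killed geometric Brownian motion for which $(X^+)^\gamma$ is a martingale, so equality holds. This value is known, see \cite{Browne}. What we learn is that the extremal process is the \emph{spectrally negative stable process of index $1+\gamma$}. It is a pure jump process without killing, whereas every admissible process is continuous until it is killed.

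\subsection{Switching between Two Portfolios}
Let $\K$ have two elements. One is a Brownian motion with $R=2\mu/\sigma^2>0$. The other is a Cram\'er--Lundberg process with premium rate $c>0$, claim rate $\lambda>0$ and claim size tail $\bar F$. Put $\beta=R+\lambda/c$ and suppose that $\bar F(y)\ge e^{-\beta y}$ for all $y\ge0$. We claim that, up to a linear change of time, $X^*$ is the Cram\'er--Lundberg process with the same $c$ and $\lambda$ and with exponential claims of rate $\beta$. Its exponent and scale function are
\[
\chi(\theta)=\frac{c\,\theta(\theta+R)}{\theta+\beta},\qquad\frac{W_\chi(x)}{W_\chi(\infty)}=1-\frac\lambda{c\beta}e^{-Rx}.
\]
The two quotients in \eqref{eq:B} are
\[
\frac{\sigma^2(\theta+\beta)}{2c}\qquad\text{and}\qquad1-\frac{\lambda\theta}{\chi(\theta)}\int_0^\infty e^{-\theta y}\big(\bar F(y)-e^{-\beta y}\big)\,dy .
\]
Both have completely monotone derivatives. So $W(x)/W(\infty)\le W_\chi(x)/W_\chi(\infty)$.

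For the converse, use the Brownian motion until the surplus falls to $\varepsilon$. Then use the other portfolio for time $\varepsilon/c$, and repeat. Even if every claim is counted as ruin, the surplus started at $\varepsilon$ tends to infinity without ruin with probability
\[
e^{-\lambda\varepsilon/c}\,\frac{1-e^{-R\varepsilon}}{1-e^{-\beta\varepsilon}}\longrightarrow\frac R\beta\qquad(\varepsilon\to0).
\]
Hence $W(x)/W(\infty)\ge1-(1-R/\beta)e^{-Rx}=W_\chi(x)/W_\chi(\infty)$, which proves the claim.

\section{The Minimal Probability of Ruin}\label{sec:ruin}\noindent
Up to the last subsection we assume (L) and the \emph{net profit condition}: some action in $\K$ has no killing and a positive mean. For $x>0$ put
\[
\Psi(x)=\inf\big\{\PP(\rho_0<\infty):X\in\A(x)\text{ is active}\big\}.
\]

\begin{theorem}\label{thm:ruin}
Under (L) and the net profit condition, the L\'evy process $X^*$ is not killed and has a positive mean $m^*=(\psi^*)'(0+)$. The minimal ruin probability is its ruin probability:
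\[
\Psi(x)=\PP^*_x(\rho_0<\infty),\qquad\int_0^\infty e^{-\theta x}\big(1-\Psi(x)\big)\,dx=\frac{m^*}{\psi^*(\theta)},\qquad x,\theta>0 .
\]
\end{theorem}

\begin{proof}
Write $W^*=W_{\psi^*}$. An active process which is never ruined reaches every level $b$. So $1-\Psi(x)\le W^*(x)/W^*(\infty)$ by \eqref{eq:levy}.

Conversely, follow any $X\in\A(x)$ up to time $\tau_b\wedge t$ and use the profitable action from then on. The resulting process is active. It survives with probability at least $\PP(\tau_b\le t,\tau_b<\rho_0)\,s(b)$, where $s(b)$ is the survival probability of the profitable L\'evy process started at $b$. Let $t\to\infty$, optimize over $X$, and let $b\to\infty$. Since $s(b)\to1$, we get $1-\Psi(x)=W^*(x)/W^*(\infty)$.

This number is at least $s(x)>0$, so $W^*$ is bounded. The transform in \eqref{eq:scale} is then valid for all $\theta>0$, and $\psi^*(\theta)/\theta\to1/W^*(\infty)\in(0,\infty)$ as $\theta\downarrow0$. Thus $X^*$ is not killed and drifts to $+\infty$. Its survival probability is $W^*(x)/W^*(\infty)=m^*W^*(x)$.
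\end{proof}

Control sets with one element show that nothing more can be said about the shape of $\Psi$. The minimal ruin probabilities of the problems considered here are exactly the nonzero ruin probabilities of spectrally negative L\'evy processes with positive mean.

\subsection{Reinsurance and Investment in the Cram\'er--Lundberg Model}
Suppose that claims distributed like $\xi$ arrive at rate $\lambda$ and that the premium rate is $c>0$. Under a treaty $\phi$ the insurer pays $\phi(\xi)$ and keeps the premium rate $c_\phi$. The insurer also invests an amount $u$ in a Black--Scholes asset, and there is no interest. The actions are
\[
\psi(\theta)=(c_\phi+\mu u)\theta+\tfrac12\sigma^2u^2\theta^2-\lambda\,\E\big(1-e^{-\theta\phi(\xi)}\big),
\]
where $(\phi,u)$ ranges over any set that does not depend on the surplus. This covers the problems in \cite{HP,Sch02}, as well as excess-of-loss treaties and arbitrary premium principles. We show that, as far as ruin is concerned, the optimal use of all these instruments amounts to a change of the claim size distribution.

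\begin{corollary}\label{cor:PK}
In addition to the assumptions of Theorem \ref{thm:ruin}, suppose that $\K$ contains a Cram\'er--Lundberg process with premium rate $c>0$ and claim rate $\lambda$. Then there is a distribution $F^*$ on $[0,\infty)$, with mean $\mu^*\in(0,c/\lambda)$, such that $\Psi$ is the ruin probability of the uncontrolled Cram\'er--Lundberg model $(c,\lambda,F^*)$. That is,
\[
\Psi(x)=\Big(1-\frac{\lambda\mu^*}c\Big)\sum_{n=1}^\infty\Big(\frac{\lambda\mu^*}c\Big)^n\,\PP(H_1+\dots+H_n>x),\qquad x>0,
\]
where the $H_i$ are independent with density $(1-F^*)/\mu^*$.
\end{corollary}

\begin{proof}
Using the Cram\'er--Lundberg action, the surplus moves from $x$ to $b$ without a claim with probability $e^{-\lambda(b-x)/c}$. So $W^*(b)\le W^*(x)e^{\lambda(b-x)/c}$, and in particular $W^*(0+)>0$. Multiply $\psi^*$ by a constant so that $W^*(0+)=1/c$. Then $1\le cW^*(x)\le e^{\lambda x/c}$, and \eqref{eq:scale} gives
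\[
c\theta-\lambda\le\psi^*(\theta)\le c\theta\qquad\text{for large }\theta.
\]
By the L\'evy--Khinchine formula, $X^*$ has bounded variation and drift $c$. Its jump measure $\Pi^*$ has total mass $\lim_{\theta\to\infty}(c\theta-\psi^*(\theta))\le\lambda$. Let $F^*$ equal $\Pi^*/\lambda$ on $(0,\infty)$ and put the remaining mass at $0$. Then $\mu^*<c/\lambda$ because $m^*>0$, and $\mu^*>0$ because $h\not\equiv1$. The display is the classical Pollaczek--Khinchine formula for $X^*$.
\end{proof}

\subsection{Asymptotics and Smoothness}
Results on uncontrolled L\'evy processes now transfer to $\Psi$ with no further control theory. We give two examples. The first says that a Lundberg bound always implies the existence of a Cram\'er--Lundberg limit, possibly zero. For optimal investment, compare \cite{GGS,HS}.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:ruin} the following hold.
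\begin{itemize}
\item[(a)] If $R>0$ and $e^{Rx}\Psi(x)$ is bounded, then it converges as $x\to\infty$.
\item[(b)] If $\Psi(0+)=1$, then $\Psi\in C^1(0,\infty)$. If $1-\Psi(x)=O(x)$ as $x\downarrow0$, then $\Psi\in C^2(0,\infty)$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Let $J=-\inf_tX^*_t$ under $\PP^*_0$. By Theorem \ref{thm:ruin}, $J$ has tail $\Psi$ and $\E e^{-\theta J}=m^*\theta/\psi^*(\theta)$. For $0<r<R$ we have $\E e^{-rX^*_1}\le\E e^{rJ}<\infty$. So the identity extends analytically to $\theta=-r$, and $\psi^*(-r)<0$. It follows that $\psi^*(-R)\le0$. If the inequality is strict, then $\E e^{RJ}<\infty$ by monotone convergence, and the limit is $0$. Otherwise we use \cite{BD}: for a nonlattice L\'evy process with $\E e^{-RX^*_1}=1$, the quantity $e^{Rx}\PP(J>x)$ converges.

(b) A scale function vanishes at $0+$ exactly when the process has unbounded variation, and it is then $C^1$ on $(0,\infty)$. In this case its derivative at $0+$ is finite exactly when there is a Gaussian part. For these facts see \cite[Sections 2 and 3]{KKR}. With a Gaussian part the scale function is $C^2$ on $(0,\infty)$ by \cite{CKS}. Apply this to $1-\Psi=m^*W^*$.
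\end{proof}

\subsection{Drawdowns}
Corollary \ref{cor:order} bounds the drawdown probability of every active process from below by that of $X^*$. This bound is sharp even when $X^*$ is not admissible. For a single L\'evy process the formula below is the tax identity of \cite{ARZ}. A controlled drawdown problem with compound Poisson claims is studied through viscosity solutions and diffusion limits in \cite{ALMY}.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:ruin}, let $x>0$ and $\alpha\in[0,1)$. The infimum of $\PP(X_t\le\alpha M_t\text{ for some }t)$ over all active $X\in\A(x)$ equals
\[
\PP^*_x\big(X^*_t\le\alpha M^*_t\text{ for some }t\big)=1-\big(1-\Psi((1-\alpha)x)\big)^{1/(1-\alpha)} .
\]
\end{corollary}

\begin{proof}
Take a fine partition $x=b_0<\dots<b_n=b$. To reach $b$ without a drawdown it is necessary to stay above $\alpha b_k$ between $\tau_{b_k}$ and $\tau_{b_{k+1}}$, and it is sufficient to stay above $\alpha b_{k+1}$. By conditioning and pasting, the optimal probability lies between $\prod_kh_{\alpha b_{k+1}}(b_k,b_{k+1})$ and $\prod_kh_{\alpha b_k}(b_k,b_{k+1})$. Since $(\log W^*)'$ is monotone, both products converge, as the mesh tends to $0$, to
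\[
\exp\Big(-\int_x^b(\log W^*)'\big((1-\alpha)y\big)\,dy\Big)=\Big(\frac{W^*((1-\alpha)x)}{W^*((1-\alpha)b)}\Big)^{1/(1-\alpha)} .
\]
The same computation applies to a single L\'evy process with its own scale function. Hence $X^*$ has the same value. It also shows that the profitable L\'evy process started at $b$ avoids a drawdown forever with probability tending to $1$ as $b\to\infty$. Now let $b\to\infty$ as in the proof of Theorem \ref{thm:ruin}.
\end{proof}

\subsection{Upward Jumps}
The restriction to downward jumps cannot simply be dropped. Consider two actions which move only at the times of a Poisson process. Under both, with probability $1/2$ the surplus jumps to $+\infty$ and is safe forever. Under the first action it jumps by $-2$ or to $-\infty$ with probability $1/4$ each. Under the second it jumps by $-3$ with probability $1/2$. The optimal survival probability $v$ vanishes on $(-\infty,0]$ and satisfies
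\[
v(x)=\tfrac12+\max\big\{\tfrac14v(x-2),\ \tfrac12v(x-3)\big\},\qquad x>0 .
\]
So $v=1/2$ on $(0,2]$, $v=5/8$ on $(2,3]$ and $v=3/4$ on $(3,5]$. The measure $dv$ has atoms at $0$ and $2$, but none at $4$. On the other hand, if the all-time loss of a L\'evy process has an atom at $0$, it is a geometric sum of ladder heights, and its atoms are closed under addition. This remains true if jumps to $\pm\infty$ are allowed. Hence $v$ is not the survival probability of any L\'evy process.

\end{document}
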